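\documentclass{amsart}

\usepackage{amssymb}
\usepackage{enumerate}

\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fS}{\mathfrak{S}}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\theoremstyle{plain} \newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Cor}[Theo]{Corollary}
\theoremstyle{remark} \newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title{Hyperdeterminantal point processes with consistent marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The determinantal point process of a projection kernel has marginal
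densities that are again determinants of that kernel. Evans and Gottlieb
proposed an extension in which the kernel couples $2M$ points of an $M$-fold
product space and the determinant becomes Cayley's first hyperdeterminant.
We give a counterexample to the marginal formula in their main theorem, and
we replace that theorem by a necessary and sufficient condition. Any positive
trace class operator on a tensor product of $M$ Hilbert spaces yields
non-negative hyperdeterminants once the factors are realized as spaces of
square-integrable functions. Suppose that these define a process of
$L \ge 2M$ points. We prove that the marginal formula holds in every
realization if and only if the operator is a multiple of a tensor product of
projections. For finite sums of positive product kernels and the fully
alternating hyperdeterminant it is enough that $L \ge 2$, whereas in general
it is not. We also find the true marginals of the Evans--Gottlieb process
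and show that, in the fully alternating case, its number of points in a
product set is distributed as a sum of independent Bernoulli variables.
\end{abstract}

\maketitle

\section{Introduction}

Determinantal point processes go back to Macchi's work on fermions
\cite{Mac}; see \cite{Sos, ST, HKPV} for the general theory. The basic
example is built from the kernel $P$ of an orthogonal projection of rank
$L$. The functions
\[
(x_1,\ldots,x_N) \mapsto \frac{(L-N)!}{L!} \det(P(x_i;x_j))_{i,j=1}^N,
\qquad 1 \le N \le L,
\]
are exchangeable probability densities, and each of them is a marginal of
the last. This consistency makes the correlations of the process explicit
and allows it to be sampled one point at a time.

Permanents, immanants and $\alpha$-determinants have all been used in place
of the determinant \cite{Mac, DE, ST}, always with a kernel of two
variables. Evans and Gottlieb \cite{EG} sought a consistent family built
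from a kernel of $2M$ variables. Their construction uses
\begin{itemize}
\item
a product $(\Sigma,\mu)$ of measure spaces $(\Sigma_m,\mu_m)$,
$1 \le m \le M$, which we take to be $\sigma$-finite,
\item
a set $\cK \subseteq \{1,\ldots,M\}$ of \emph{alternating} coordinates,
\item
a kernel $K : \Sigma^{2M} \to \bC$.
\end{itemize}
The role of the determinant is taken by Cayley's first hyperdeterminant
$\Det_\cK$ \cite{Cay} of the array
$K(x_{i_1},\ldots,x_{i_M};x_{j_1},\ldots,x_{j_M})$, namely
\begin{equation}
\label{E:D}
\begin{split}
D_N(x_1,\ldots,x_N)
& := \frac{1}{N!} \sum_{\sigma,\tau \in \fS_N^M}
\prod_{k \in \cK} \epsilon(\sigma_k)\epsilon(\tau_k) \\
& \qquad \times \prod_{n=1}^N
K(x_{\sigma_1(n)},\ldots,x_{\sigma_M(n)};
x_{\tau_1(n)},\ldots,x_{\tau_M(n)}).
\end{split}
\end{equation}
Here $\fS_N$ is the symmetric group and $\epsilon$ is the sign. Put
$Z_N := \int D_N \, d\mu^{\otimes N}$ and, when $Z_N>0$, put
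$p_N := D_N/Z_N$. We write $x_{nm}$ for the $m$th coordinate of
$x_n \in \Sigma$.

The kernels considered in \cite{EG} are
\begin{equation}
\label{E:EG}
K(y_1,\ldots,y_M;z_1,\ldots,z_M)
= \sum_{\ell=1}^L \prod_{m=1}^M
\psi_{m\ell}(y_{mm}) \bar\psi_{m\ell}(z_{mm}),
\end{equation}
with $\psi_{m1},\ldots,\psi_{mL}$ orthonormal in $L^2(\mu_m)$. Theorem 1.1
of \cite{EG} (we refer throughout to the arXiv version) makes two assertions
for $\cK \ne \emptyset$ and all such functions: $p_1,\ldots,p_L$ are
exchangeable probability densities, and each is a marginal of $p_L$.

The first assertion is correct, but the second is not. Take $M=L=2$, give
$\Sigma_1=\Sigma_2=\{1,2\}$ the counting measure, and let $\psi_{m\ell}$ be
the indicator of $\{\ell\}$. Then $p_2$ is uniform on the four pairs
$(x_1,x_2)$ with $x_{11} \ne x_{21}$ and $x_{12} \ne x_{22}$. Its marginal
is uniform on $\{1,2\}^2$, while $p_1$ is concentrated on
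$\{(1,1),(2,2)\}$. The gap is in the last step of \cite[Section 3]{EG}.
Integration over $x_N$ removes one index $\ell$ in each coordinate $m$, but
the index removed may vary with $m$.

It is therefore necessary to ask afresh which kernels give consistent
hyperdeterminants. We know of no later work on this question.
Hyperdeterminants do express partition functions of $\beta$-ensembles
\cite{LT} and many-body wave functions \cite{LXR}. Sinclair and Wells
\cite{SW} have obtained hyperpfaffian correlation functions when $\beta$ is
an even square, and they point out that for $\beta>4$ their formulas do not
provide a representation by a kernel of the classical kind.

We study the question for all positive trace class kernels. Let
$H_1,\ldots,H_M$ be separable complex Hilbert spaces, of finite or infinite
dimension, and let $T \ne 0$ be a positive (that is, positive semidefinite)
trace class operator on $H := H_1 \otimes \cdots \otimes H_M$. A
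\emph{realization} is a choice of the spaces $(\Sigma_m,\mu_m)$ and of
linear isometries $H_m \to L^2(\mu_m)$. It identifies $H$ with a subspace
of $L^2(\mu)$. Write $T=\sum_r |v_r\rangle\langle v_r|$ and set
\begin{equation}
\label{E:K}
K(y_1,\ldots,y_M;z_1,\ldots,z_M)
:= \sum_r v_r(y_{11},\ldots,y_{MM}) \, \bar v_r(z_{11},\ldots,z_{MM}).
\end{equation}
The kernels \eqref{E:EG} are the realizations of the single operator on
$(\bC^L)^{\otimes M}$ with $v_\ell=e_\ell\otimes\cdots\otimes e_\ell$,
$1 \le \ell \le L$. From now on $\cK$ is arbitrary, and it may be empty.

Say that $T$ is \emph{$L$-consistent} in a realization if $Z_L>0$ and
$p_N$ is the $N$-point marginal density of $p_L$ for $1 \le N \le L$.

Some realizations hide information about $T$. The \emph{diagonal} of a trace
class operator $X=\sum_r |u_r\rangle\langle v_r|$ on a subspace of an $L^2$
space, where $\sum_r\|u_r\|\|v_r\|<\infty$, is the integrable function
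$\delta X := \sum_r u_r \bar v_r$. Call a realization \emph{separating} if,
for each $m$, the map $\delta$ is injective on the trace class operators on
$H_m$. When $H_m$ has a finite basis $(\psi_a)$, this means that the
functions $\psi_a\bar\psi_b$ are linearly independent. Separating
realizations exist in every dimension. For example, send an orthonormal
basis to the functions $w^a/\sqrt{a!}$, $a=0,1,\ldots$, on $\bC$ with the
standard complex Gaussian measure. Then $\delta X$ is the everywhere
convergent power series $\sum_{a,b} X_{ab} w^a \bar w^b/\sqrt{a!\,b!}$,
which determines $X$.

Our main result is proved in Section~\ref{S:proof}.

\begin{Theo}
\label{T:main}
Let $T \ne 0$ be a positive trace class operator on
$H_1\otimes\cdots\otimes H_M$.
\begin{enumerate}[(a)]
\item
In every realization $D_N$ is non-negative, symmetric and integrable, and
$Z_N$ does not depend on the realization. If $Z_L>0$, then
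$p_1,\ldots,p_L$ are all defined and are exchangeable probability densities.
\item
Suppose that
\begin{equation}
\label{E:product}
T = c \, P_1 \otimes \cdots \otimes P_M,
\end{equation}
where $c>0$ and $P_m$ is an orthogonal projection of finite rank $d_m$. Then
$Z_L>0$ if and only if $L \le d_m$ for all $m \in \cK$. In that case $T$ is
$L$-consistent in every realization, and for $1 \le N \le L$
\begin{equation}
\label{E:pN}
p_N =
\prod_{m \in \cK}
\frac{\det(P_m(x_{im};x_{jm}))_{i,j=1}^N}{d_m(d_m-1)\cdots(d_m-N+1)}
\prod_{m \notin \cK}
\frac{\per(P_m(x_{im};x_{jm}))_{i,j=1}^N}{d_m(d_m+1)\cdots(d_m+N-1)}.
\end{equation}
\item
Conversely, if $L \ge 2M$ and $T$ is $L$-consistent in at least one
separating realization, then $T$ has the form \eqref{E:product}.
\end{enumerate}
In particular, when $L \ge 2M$ and $Z_L>0$, the operator $T$ is
$L$-consistent in every realization if and only if it has the form
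\eqref{E:product}.
\end{Theo}

Part (a) extends the valid half of the theorem of Evans and Gottlieb. Part
(b) is classical in each coordinate separately. The substance is in part
(c), which assumes no orthogonality, finite rank or product structure for
$T$. It shows that for $L \ge 2M$ no larger class of positive trace class
operators can satisfy the marginal formula for all choices of orthonormal
functions. It also shows that in this range the formula forces the $M$
coordinate processes to be independent.

Neither hypothesis in (c) can simply be dropped; see
Remark~\ref{R:separating} and Proposition~\ref{P:example}. In
Section~\ref{S:lower} we lower the bound on $L$ to $\max\{2,2(M-|\cK|)\}$
when the spaces $H_m$ are finite-dimensional and $T$ has positive partial
transposes. We do not classify general $T$ in the range $2 \le L<2M$.

Section~\ref{S:original} gives the correct marginals for the kernel
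\eqref{E:EG}. In Section~\ref{S:count} we show that, when all coordinates
are alternating, the number of points of the process \eqref{E:pN} in a
product set is distributed as a sum of independent Bernoulli variables. For
this choice of $\cK$, that supplies the representation sought in the closing
remark of \cite{EG}.

Two facts drive the proof of (c). The first, proved in
Section~\ref{S:expansion}, is that consistency up to $2M$ points, expressed
in terms of operators, propagates to any number of points. The second,
proved in Section~\ref{S:range}, is that consistency for two points already
makes the closed range of $T$ a tensor product. Together they allow us to
add points until an alternating coordinate is completely filled, and a
filled coordinate is independent of the others.

\section{An expansion for partial traces}
\label{S:expansion}

Inner products are linear in the second argument. Put $\eta_m:=-1$ for
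$m \in \cK$ and $\eta_m:=1$ otherwise. Identify $H^{\otimes N}$ with
$\bigotimes_m H_m^{\otimes N}$. Let $\Pi_N$ be the orthogonal projection
that antisymmetrizes $H_m^{\otimes N}$ for each $m \in \cK$ and symmetrizes
it for each $m \notin \cK$.

Let $\cT_N$ be the space of trace class operators $X$ on $H^{\otimes N}$
with $X=\Pi_N X \Pi_N$, and let $\cT_0:=\bC$. For $X \in \cT_N$ and
$Y \in \cT_{N'}$ define
\[
X \odot Y := \Pi_{N+N'} (X \otimes Y) \Pi_{N+N'}.
\]
This product is associative because
$\Pi_{N+N'}(\Pi_N\otimes\Pi_{N'})=\Pi_{N+N'}$. It is commutative because a
permutation of the copies of $H$ acts on $\ran \Pi_{N+N'}$ as a sign. Write
\[
T^{[N]} := T \odot\cdots\odot T = \Pi_N T^{\otimes N}\Pi_N,
\qquad T^{[0]}:=1.
\]
Let $\Lambda:\cT_N \to \cT_{N-1}$ be $N^{2M}$ times the partial trace over
the last copy of $H$. On operators that are tensor products over $m$, both
$\odot$ and $\Lambda$ act factor by factor, and we use the same symbols for
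their counterparts on any collection of factors.

For bounded $g$ the integral of $g\,\delta X$ equals $\tr(X M_g)$, where
$M_g$ is multiplication by $g$ compressed to the space on which $X$ acts.
Thus $\delta X$ is well defined almost everywhere, and taking a partial
trace of $X$ corresponds to integrating a variable out of $\delta X$.

\begin{Prop}
\label{P:diagonal}
In every realization $D_N=(N!)^{2M-1}\,\delta T^{[N]}$ almost everywhere.
Moreover, the condition
\begin{equation}
\tag{$\mathrm{C}_L$}
T^{[L]} \ne 0, \qquad
\Lambda T^{[N]} = c_N T^{[N-1]} \ \text{ for some } c_N>0,
\quad 1 \le N \le L,
\end{equation}
implies that $T$ is $L$-consistent in every realization, and it holds
whenever $T$ is $L$-consistent in a separating realization.
\end{Prop}

\begin{proof}
For almost every $x=(x_1,\ldots,x_N)$, the sum $\sum_r|v_r|^2$ is finite at
all of the points $(x_{i_1 1},\ldots,x_{i_M M})$. We may then substitute
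\eqref{E:K} into \eqref{E:D} and rearrange to get
\[
\begin{split}
D_N(x)
& = \frac{1}{N!}\sum_{r_1,\ldots,r_N}
\Bigl| \sum_{\sigma \in \fS_N^M} \prod_{k\in\cK}\epsilon(\sigma_k)
\prod_{n=1}^N v_{r_n}(x_{\sigma_1(n)1},\ldots,x_{\sigma_M(n)M})\Bigr|^2 \\
& = (N!)^{2M-1}\sum_{r_1,\ldots,r_N}
\bigl|\Pi_N(v_{r_1}\otimes\cdots\otimes v_{r_N})(x)\bigr|^2,
\end{split}
\]
which is the first claim. If $T^{[L]} \ne 0$, then $T^{[N]} \ne 0$ for
$N \le L$, since $T^{[L]}=T^{[N]}\odot T^{[L-N]}$. Hence
$p_N=\delta T^{[N]}/\tr T^{[N]}$, and $L$-consistency says precisely that
$T^{[L]} \ne 0$ and that the identities in $(\mathrm{C}_L)$ hold after
$\delta$ is applied.

It remains to check that injectivity of $\delta$ passes from two spaces $F$
and $G$ to $F \otimes G$. Let $X$ be trace class on $F \otimes G$ with
$\delta X=0$. For each bounded function $g$, the operator
$\tr_G[X(I\otimes M_g)]$ has zero diagonal and so vanishes. Consequently,
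for each bounded operator $B$ on $F$, the operator $\tr_F[X(B\otimes I)]$
has zero diagonal and so vanishes. Therefore $X=0$.
\end{proof}

The next result says that $\Lambda$ behaves like a differential operator of
order $2M$ for the product $\odot$. For a vector
$z=z_1\otimes\cdots\otimes z_M$ and an operator $X$ on $H$, let $X^{(m)}$ be
the operator on $H_m$ whose quadratic form is
$z_m \mapsto \langle z,Xz\rangle$, the other $z_k$ being held fixed.

\begin{Prop}
\label{P:expansion}
There are operators $R_k \in \cT_{k-1}$, $1 \le k \le 2M$, depending on $T$
but not on $N$, such that for all $N \ge 1$
\begin{equation}
\label{E:expansion}
\Lambda T^{[N]} = \sum_{k=1}^{\min\{N,2M\}} \binom{N}{k} R_k \odot T^{[N-k]}.
\end{equation}
If $\cK=\emptyset$ and $z=z_1\otimes\cdots\otimes z_M$, then
\begin{equation}
\label{E:top}
\langle z^{\otimes(2M-1)}, R_{2M} \, z^{\otimes(2M-1)}\rangle
= (2M)! \prod_{m=1}^M \|T^{(m)}z_m\|^2.
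\end{equation}
\end{Prop}

\begin{proof}
Consider first a single factor, with sign $\eta$. We claim that for trace
class $A_1,\ldots,A_N$
\begin{equation}
\label{E:one}
\Lambda(A_1\odot\cdots\odot A_N)
= \sum_i \tr(A_i) \bigodot_{n \ne i} A_n
+ \eta \sum_{i \ne j} (A_jA_i) \odot \bigodot_{n \ne i,j} A_n .
\end{equation}
By linearity and continuity we may take $A_n=|u_n\rangle\langle v_n|$. Put
$\hat u_i:=\Pi_{N-1}\bigotimes_{n \ne i}u_n$, and define $\hat v_j$
similarly. Since
$\Pi_N \bigotimes_n u_n=N^{-1}\sum_i \eta^{N-i}\hat u_i\otimes u_i$, the left
side of \eqref{E:one} is
\[
\sum_{i,j}\eta^{i+j}\langle v_j,u_i\rangle \,
|\hat u_i\rangle\langle \hat v_j|.
\]
The terms with $i=j$ give the first sum in \eqref{E:one}. For $i \ne j$,
moving $u_j$ to the front of $\hat u_i$ and $v_i$ to the front of $\hat v_j$
takes $i+j-3$ transpositions in total. As
$A_jA_i=\langle v_j,u_i\rangle|u_j\rangle\langle v_i|$, these terms give the
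second sum.

Now let $X_n=A_{n1}\otimes\cdots\otimes A_{nM}$ and apply \eqref{E:one} in
each factor. This expresses $\Lambda(X_1\odot\cdots\odot X_N)$ as a sum over
tuples $(i_1,j_1,\ldots,i_M,j_M) \in \{1,\ldots,N\}^{2M}$, where $i_m=j_m$
indicates a trace term. Let $S$ be the set of entries of a tuple. The
corresponding term is the product of $\bigodot_{n\notin S}X_n$ with an
element of $\cT_{|S|-1}$ that involves only the $X_n$ with $n \in S$.
Grouping the terms according to $S$ gives
\begin{equation}
\label{E:multi}
\Lambda(X_1\odot\cdots\odot X_N)
= \sum_{\substack{S \subseteq \{1,\ldots,N\} \\ 1\le|S|\le 2M}}
\cR_{|S|}\bigl((X_n)_{n\in S}\bigr)\odot\bigodot_{n\notin S}X_n.
\end{equation}
Here $\cR_k$ is the sum of the terms that arise for $N=k$ from tuples using
every index $1,\ldots,k$.

Each $\cR_k$ is multilinear in the $A_{nm}$. It therefore extends to a
multilinear function of finite sums of product operators, and such sums are
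dense in $\cT_1$. The case $N=k$ of \eqref{E:multi} expresses $\cR_k$
through $\Lambda$, $\odot$ and $\cR_1,\ldots,\cR_{k-1}$, so by induction
$\cR_k$ is bounded for the trace norm. Hence $\cR_k$ and \eqref{E:multi}
extend to all of $\cT_1$, and \eqref{E:expansion} holds with
$R_k:=\cR_k(T,\ldots,T)$.

Suppose finally that $\cK=\emptyset$. Then $z^{\otimes N} \in \ran\Pi_N$, so
the map $X \mapsto \langle z^{\otimes N},Xz^{\otimes N}\rangle$ is
multiplicative for $\odot$. The tuples that contribute to $\cR_{2M}$ are the
$(2M)!$ orderings of $1,\ldots,2M$. For product operators, the value of this
map on the term of such a tuple is
\[
\prod_{m=1}^M \Bigl[\langle z_m,A_{j_m m}A_{i_m m}z_m\rangle
\prod_{n\ne i_m,j_m}\langle z_m,A_{nm}z_m\rangle\Bigr]
= \prod_{m=1}^M \langle z_m, X_{j_m}^{(m)}X_{i_m}^{(m)}z_m\rangle .
\]
The right side is continuous and multilinear in $X_1,\ldots,X_{2M}$. Summing
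over the orderings and putting every $X_n$ equal to $T$ gives \eqref{E:top}.
\end{proof}

\begin{Cor}
\label{C:propagate}
If $(\mathrm{C}_{2M})$ holds, then $R_k=\gamma_kT^{[k-1]}$ for scalars
$\gamma_1,\ldots,\gamma_{2M}$, and
\begin{equation}
\label{E:all}
\Lambda T^{[N]}=b(N)\,T^{[N-1]} \quad\text{for all } N \ge 1,
\qquad b(N):=\sum_{k=1}^{2M}\binom{N}{k}\gamma_k.
\end{equation}
\end{Cor}

\begin{proof}
The first claim follows by induction on $k$ from the case $N=k$ of
\eqref{E:expansion}. Substituting it back into \eqref{E:expansion} gives
\eqref{E:all}.
\end{proof}

Equation \eqref{E:all} has the shape of the Cayley and Bernstein--Sato
identities for powers of a polynomial; see \cite{CSS}.

\section{The range of a consistent operator}
\label{S:range}

The \emph{support} of a vector $\Psi \in H\otimes H$ is the smallest closed
subspace $V \subseteq H$ with $\Psi \in V\otimes H$. The \emph{rank} of
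$\Psi$ is the dimension of its support. A \emph{box} is a subspace
$V=V_1\otimes\cdots\otimes V_M$ of $H$ with $\dim V_m=2$ for $m\in\cK$ and
$\dim V_m=1$ for $m \notin \cK$.

For a box $V$, the space $\Pi_2(V\otimes V)$ is spanned by a single vector
$\Psi_V$, which has support $V$ and rank $2^{|\cK|}$. The vectors $\Psi_V$
span a dense subspace of $\ran\Pi_2$. This is because the antisymmetric and
symmetric squares of a Hilbert space are densely spanned by the vectors
$u\otimes v-v\otimes u$ and $u\otimes u$, respectively.

\begin{Lem}
\label{L:box}
If $0 \ne \Psi\in\ran\Pi_2$ has rank at most $2^{|\cK|}$, then the support
of $\Psi$ is a box.
\end{Lem}

\begin{proof}
Consider the bounded bilinear form
$\beta(u,v):=\langle\Psi,u\otimes v\rangle$ on $H$. Exchanging the $m$th
factors of two product vectors $u,v$ multiplies $\beta(u,v)$ by $\eta_m$. In
particular, $\beta$ is symmetric or antisymmetric. Its radical is the
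orthogonal complement of the support of $\Psi$, and so has codimension at
most $2^{|\cK|}$.

Choose a box $V$ with $\langle\Psi,\Psi_V\rangle\ne0$. Up to a scalar there
is one non-zero bilinear form $\omega_m$ on $V_m$ with symmetry $\eta_m$,
and it is non-degenerate. The restriction of $\beta$ to $V$ is a non-zero
multiple of $\bigotimes_m\omega_m$, so it is non-degenerate too. Thus
$\{u:\beta(u,V)=0\}$ has codimension $2^{|\cK|}$. This space contains the
radical, and hence equals it.

By the symmetries in the factors $k \ne m$, the restriction of $\beta$ to
$H_m\otimes\bigotimes_{k\ne m}V_k$ is
$\beta_m\otimes\bigotimes_{k\ne m}\omega_k$ for a bounded form $\beta_m$ on
$H_m$. This form is non-degenerate on $V_m$. Hence
$H_m=V_m\oplus V_m'$, where $V'_m:=\{u:\beta_m(u,V_m)=0\}$ is closed. It
follows that $H$ is the direct sum, not necessarily orthogonal, of the spaces
\[
F_S:=\bigotimes_{m\in S}V_m'\otimes\bigotimes_{m\notin S}V_m,
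\qquad S\subseteq\{1,\ldots,M\}.
\]

By construction $\beta(F_{\{m\}},V)=0$, so $F_{\{m\}}$ lies in the radical.
Now let $m\in S$, and take product vectors $u\in F_S$ and $v\in V$.
Exchanging their $m$th factors moves $v$ into $F_{\{m\}}$, and so
$\beta(u,v)=0$. Thus every $F_S$ with $S\ne\emptyset$ lies in the radical.
Since $\beta$ is non-degenerate on $F_\emptyset=V$, the radical is the sum
of these spaces. Its orthogonal complement is the box
$\bigotimes_m (V_m')^\perp$.
\end{proof}

\begin{Prop}
\label{P:range}
If a positive trace class operator $T$ satisfies $(\mathrm{C}_2)$, then the
closure of its range is $W_1\otimes\cdots\otimes W_M$ for some closed
subspaces $W_m\subseteq H_m$.
\end{Prop}

\begin{proof}
Let $W$ be the closure of $\ran T$ and let $Q$ be the orthogonal projection
onto $W$. The closure $U$ of $\ran T^{[2]}$ is the closure of
$\Pi_2(W\otimes W)$. For an orthonormal basis $(e_a)$ of $H$, condition
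$(\mathrm{C}_2)$ gives
\[
c_2\langle \xi,T\xi\rangle
=4^M\sum_a\langle \xi\otimes e_a,T^{[2]}(\xi\otimes e_a)\rangle,
\qquad \xi \in H.
\]
So $\xi\perp W$ if and only if $\xi\otimes H\perp U$. In other words, $W$ is
the smallest closed subspace with $U\subseteq W\otimes H$.

The exchange of the two copies of $H$ acts on $U$ as a sign, and hence
$U\subseteq W\otimes W$. The self-adjoint operator $\Pi_2$ therefore leaves
$W\otimes W$ invariant and commutes with $Q\otimes Q$. It follows that
$U=(Q\otimes Q)\ran\Pi_2$, so the vectors $(Q\otimes Q)\Psi_V$ span a dense
subspace of $U$. Each of them lies in $\ran \Pi_2$ and has rank at most
$2^{|\cK|}$. By Lemma~\ref{L:box}, $W$ is the closed span of the boxes that
it contains.

Let $V$ and $\tilde V$ be two such boxes. Take non-zero product vectors
$u=\bigotimes u_m\in V$ and $\tilde u=\bigotimes\tilde u_m\in\tilde V$, and
suppose that $u_m,\tilde u_m$ are linearly independent for each $m\in\cK$.
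Then the vector
\[
\Pi_2(u\otimes\tilde u)
=2^{-M}\bigotimes_m(u_m\otimes\tilde u_m+\eta_m\tilde u_m\otimes u_m) \in U
\]
has support $\bigotimes_m\operatorname{span}\{u_m,\tilde u_m\}$. Hence $W$
contains every vector $\bigotimes_m w_m$ with $w_m\in\{u_m,\tilde u_m\}$.
Since $\dim V_m=2$ for $m\in\cK$, the independence assumption holds for a
dense set of choices of the factors, and it can be removed by continuity.

Thus replacing one factor of $V$ by the corresponding factor of $\tilde V$
produces another box in $W$. The result follows on taking $W_m$ to be the
closed span of the $m$th factors of all the boxes in $W$.
\end{proof}

\section{Proof of Theorem \ref{T:main}}
\label{S:proof}

The symmetry of $D_N$ is clear from \eqref{E:D}. The rest of part (a)
follows from Proposition~\ref{P:diagonal} and its proof, because $T^{[N]}$
is positive and $Z_N=(N!)^{2M-1}\tr T^{[N]}$.

For part (b), equation \eqref{E:one} gives
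\begin{equation}
\label{E:projection}
\Lambda P_m^{[N]}=N\bigl(d_m+\eta_m(N-1)\bigr)P_m^{[N-1]},
\end{equation}
and hence $N!\tr P_m^{[N]}=\prod_{j=0}^{N-1}(d_m+\eta_mj)$. Since
$T^{[N]}=c^N\bigotimes_mP_m^{[N]}$, we obtain both the criterion for
$Z_L>0$ and condition $(\mathrm{C}_L)$. The function
$N!\,\delta P_m^{[N]}$ is the determinant or permanent in \eqref{E:pN}, and
that formula follows.

For part (c) it suffices, by Proposition~\ref{P:diagonal}, to show that
$(\mathrm{C}_L)$ with $L\ge2M$ implies \eqref{E:product}. We use induction
on $M$. By Proposition~\ref{P:range} we may replace each $H_m$ by $W_m$ and
assume that $T$ is injective. We must then show that $T$ is a multiple of
the identity. Since $T$ is trace class, this will also make each $H_m$
finite-dimensional.

\medskip
\emph{Case 1: $\cK=\emptyset$.}
By Corollary~\ref{C:propagate} and \eqref{E:top}, there is a constant
$\gamma$ such that
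\begin{equation}
\label{E:divide}
\prod_{m=1}^M\|T^{(m)}z_m\|^2=\gamma\,\langle z,Tz\rangle^{2M-1}
\end{equation}
for all $z=z_1\otimes\cdots\otimes z_M$. The left side is positive for
$z\ne0$, because $\langle z_m,T^{(m)}z_m\rangle=\langle z,Tz\rangle>0$. Thus
$\gamma\ne0$.

Fix non-zero $z_2,\ldots,z_M$. The operator $T^{(1)}$ is compact, positive
and injective. Let $u,v$ be orthonormal eigenvectors with eigenvalues
$\lambda,\lambda'>0$, and put $z_1=u+sv$ with $s$ real. Each factor on the
left of \eqref{E:divide} is a polynomial in $s$. Hence
$\lambda^2+(\lambda')^2s^2$ divides $(\lambda+\lambda's^2)^{2M-1}$, and
comparing roots gives $\lambda=\lambda'$.

So $T^{(1)}$ is a scalar, and $\langle z,Tz\rangle$ does not depend on the
choice of the unit vector $z_1$. The same holds for each $z_m$. Therefore
$\langle z,Tz\rangle=c\prod_m\|z_m\|^2$, and polarization in each variable
gives $T=cI$.

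\medskip
\emph{Case 2: $\cK\ne\emptyset$.}
Put $d:=\min_{m\in\cK}\dim H_m$, possibly infinite, and label the factors so
that $1\in\cK$ and $\dim H_1=d$. Since $T^{\otimes N}$ is positive and
injective, $T^{[N]}\ne0$ if and only if $\Pi_N\ne0$, that is, if and only if
$N\le d$. Taking traces in \eqref{E:all} shows that $b(N)>0$ for these $N$.
Consequently,
\begin{equation}
\label{E:marginal}
T \text{ is a positive multiple of } \Lambda^{N-1}T^{[N]}
\text{ for every finite } N\le d.
\end{equation}

We claim that $d<\infty$. Take a unit vector $u\in H_1$ and let
$E:=|u\rangle\langle u|\otimes I$ on $H$. Let $E_n$ denote $E$ acting on the
$n$th copy of $H$ in $H^{\otimes N}$. On $\ran\Pi_N$ we have
$E_1+\cdots+E_N\le I$, since a non-zero wedge product of basis vectors of
$H_1$ contains $u$ at most once; this is the Pauli principle. Taking the
trace against $T^{[N]}$ and using \eqref{E:marginal}, we find that
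$N\tr(TE)\le\tr T$ for every finite $N\le d$. As $\tr(TE)>0$, the claim
follows.

The $d$th exterior power of $H_1$ is one-dimensional. Hence
$T^{[d]}=I^{[d]}\otimes Y$, where $I$ is now the identity on $H_1$ and $Y$
acts on the remaining factors. By \eqref{E:marginal} and
\eqref{E:projection}, $T=I\otimes T'$ for a positive injective operator $T'$
on $H_2\otimes\cdots\otimes H_M$.

If $M=1$, we are done. Otherwise $T^{[N]}=I^{[N]}\otimes (T')^{[N]}$, and
$\Lambda I^{[N]}$ is a positive multiple of $I^{[N-1]} \ne 0$ for
$N\le L\le d$. Thus $T'$ satisfies $(\mathrm{C}_L)$, and it is a multiple of
the identity by the induction hypothesis. \qed

\begin{Rem}
\label{R:separating}
Consistency in a single realization that is not separating does not imply
\eqref{E:product}. Let $M=1$ and $\cK=\{1\}$, give $\Sigma=\{1,\ldots,L\}$,
$L \ge 2$, the counting measure, and put $K(x;y)=1+\mathbf{1}_{\{x=y\}}$.
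Every principal minor of order $N$ equals $N+1$. The densities $p_N$
therefore describe sampling without replacement and are consistent, but $K$
is not a multiple of a projection.
\end{Rem}

\section{Lowering the number of points $L$}
\label{S:lower}

In this section the spaces $H_m$ are finite-dimensional. The $m$th
\emph{partial transpose} of an operator on $H$ is obtained by transposing
the $m$th tensor factor in an orthonormal basis. Its positivity does not
depend on the basis. As Peres \cite{Per} observed, a sum of tensor products
of positive operators has positive partial transposes.

The next theorem therefore covers every kernel of the shape \eqref{E:EG}
with any finite number of terms and arbitrary square-integrable functions
$\psi_{m\ell}$. When at most one coordinate is non-alternating, it applies
for all $L\ge2$. That is the best possible range, since $1$-consistency is
automatic.

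\begin{Theo}
\label{T:lower}
Let the spaces $H_m$ be finite-dimensional. Suppose that $T$ is positive and
that its $m$th partial transpose is positive for each $m\in\cK$. If
$L\ge\max\{2,2(M-|\cK|)\}$ and $T$ is $L$-consistent in a separating
realization, then $T$ has the form \eqref{E:product}.
\end{Theo}

For operators $X,Y$ on $H$, put $X*Y:=\Lambda(X\odot Y)$. This commutative
product is a completely positive map applied to $X\otimes Y$. It acts factor
by factor, and by \eqref{E:one} it is given on the $m$th factor by
\begin{equation}
\label{E:star}
A*B=\tr(B)A+\tr(A)B+\eta_m(AB+BA).
\end{equation}
Positive maps of this kind, and their tensor products, are studied in
\cite{Hub}. For diagonal $T$, the equation $T*T=cT$ describes an equilibrium
of a genetic model with free recombination and multiplicative selection. In
the absence of selection such equilibria are product measures, by a theorem
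of Geiringer \cite{Gei}.

\begin{proof}[Proof of Theorem~\ref{T:lower}]
Condition $(\mathrm{C}_L)$ holds, so $T*T=cT$ with $c>0$. By
Proposition~\ref{P:range} we may assume that $T$ is invertible. It is enough
to show that if $1\in\cK$, then $T=I\otimes T'$. Indeed, $T'$ inherits the
hypothesis on partial transposes, and it satisfies $(\mathrm{C}_L)$ as at
the end of Case 2 above. All the alternating factors can then be removed in
turn, and Case 1 applies to any factors that remain.

Let $d:=\dim H_1\ge2$. Write operators on $H$ in block form as
$X=\sum_{i,j}e_{ij}\otimes X_{ij}$, where the $e_{ij}$ are matrix units on
$H_1$, and put $X^\Gamma:=\sum_{i,j}e_{ij}\otimes X_{ji}$. By \eqref{E:star},
$(X*Y)^\Gamma=X^\Gamma*Y^\Gamma$. Hence the closed convex cone
\[
\cC:=\{X: X\ge0,\ X^\Gamma\ge0\}
\]
is closed under $*$, and the positive operator $T^\Gamma$ satisfies
$(\mathrm{C}_2)$. By Proposition~\ref{P:range}, the range of $T^\Gamma$ is a
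tensor product. The partial traces of $T^\Gamma$ onto single factors are
those of $T$ up to transposition, and so they are invertible. It follows
that $T^\Gamma$ is invertible.

Put $t:=\sum_iT_{ii}$, and let $\theta$ be the largest number such that
\[
Y:=T-\theta\, I\otimes t\in\cC .
\]
We have $\theta>0$ because $T$ and $T^\Gamma$ are positive definite. We have
$\theta\le1/d$ because $\sum_iY_{ii}=(1-d\theta)t$.

On $H_1$ we have $I*A=(d-2)A+\tr(A)I$. Expanding $T*T$ therefore gives
\[
cT=2\theta(1-\theta)\,I\otimes(t*t)
+2\theta(d-2)\sum_{i,j}e_{ij}\otimes(t*Y_{ij})+Y*Y .
\]
The last term lies in $\cC$. So does the middle one, because $a\mapsto t*a$
is completely positive. Thus
\begin{equation}
\label{E:first}
cT-2\theta(1-\theta)\,I\otimes(t*t)\in\cC .
\end{equation}

On the other hand, taking the partial trace of $T*T=cT$ over $H_1$ gives
\[
ct=2\,t*t-2\sum_{i,j}T_{ij}*T_{ji}
=2(1-2\theta+d\theta^2)\,t*t-2\sum_{i,j}Y_{ij}*Y_{ji}.
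\]
The operator $\sum_{i,j}Y_{ij}\otimes Y_{ji}$ is positive, being the
compression of $Y\otimes Y^\Gamma$ by the vector
$\sum_ie_i\otimes e_i\in H_1\otimes H_1$. Hence
$\sum_{i,j}Y_{ij}*Y_{ji}\ge0$, and
\begin{equation}
\label{E:second}
ct\le2(1-2\theta+d\theta^2)\,t*t .
\end{equation}

Combining \eqref{E:first} and \eqref{E:second}, we obtain
\[
T-\frac{\theta(1-\theta)}{1-2\theta+d\theta^2}\,I\otimes t\in\cC .
\]
The maximality of $\theta$ now gives $1-\theta\le1-2\theta+d\theta^2$, that
is, $\theta\ge1/d$. So $Y$ is a positive operator of trace zero, and
$T=I\otimes t/d$.
\end{proof}

With more non-alternating coordinates, two points are not enough.

\begin{Prop}
\label{P:example}
For $M=5$ and $\cK=\{1\}$ there is a positive definite diagonal operator on
$(\bC^2)^{\otimes5}$ that is $2$-consistent in every realization and is not
of the form \eqref{E:product}.
\end{Prop}

\begin{proof}
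Let $B:=\operatorname{diag}(1,-1)$. In a non-alternating factor,
\eqref{E:star} gives $I*I=6I$, $I*B=4B$ and $B*B=2I$. For
$S\subseteq\{2,3,4,5\}$, let $B_S$ be the operator on the last four factors
that acts as $B$ in the factors in $S$ and as $I$ in the others. Put
$F:=\sum_{|S|=2}B_S$, $G:=B_{\{2,3,4,5\}}$ and $T':=I+aF+bG$. From
\[
B_S*B_{S'}=16\cdot3^{4-|S\cup S'|}\,2^{|S\triangle S'|}B_{S\triangle S'}
\]
we find that
\[
\tfrac1{16}\,T'*T'=(81+54a^2+b^2)I+a(72+48a+8b)F+(32b+96a^2)G .
\]
The right side equals $(72+48a+8b)T'$ provided that
\[
b(5+6a+b)=12a^2
\qquad\text{and}\qquad
9-48a+54a^2-8b+b^2=0 .
\]
For $0\le a\le1/3$, let $b(a)$ be the non-negative solution of the first
equation. It is continuous and at most $12a^2/5\le4/15$. With $b=b(a)$, the
left side of the second equation is $9$ at $a=0$ and at most $-1$ at
$a=1/3$. Both equations therefore hold for some $0<a<1/3$.

The eigenvalues of $T'$ are then $1+6a+b$, $1-b$ and $1-2a+b$, which are
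positive and not all equal. In the alternating factor $I*I=2I$. Hence
$T:=I\otimes T'$ satisfies $(\mathrm{C}_2)$ and is not a multiple of a
projection.
\end{proof}

\section{The marginals of the original process}
\label{S:original}

For $M,L\ge2$, the span of the vectors $e_\ell\otimes\cdots\otimes e_\ell$
is not a tensor product. Propositions \ref{P:diagonal} and \ref{P:range}
thus show that the marginal formula of \cite{EG} fails in every separating
realization: $p_1$ is not the marginal of $p_2$.

The correct formula is obtained by exchanging an average and a product. For
$\cL\subseteq\{1,\ldots,L\}$ with $|\cL|=N$, let $q_{m,\cL}$ be $1/N!$ times
the squared modulus of the determinant (if $m\in\cK$) or permanent (if
$m\notin\cK$) of $(\psi_{m\ell}(x_{nm}))_{n\le N,\,\ell\in\cL}$. For the
kernel \eqref{E:EG} and $\cK\ne\emptyset$, the Cauchy--Binet expansion of
\cite[Proposition 2.1]{EG} gives
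\begin{equation}
\label{E:mixture}
p_N=\binom{L}{N}^{-1}\sum_{|\cL|=N}\prod_{m=1}^Mq_{m,\cL}.
\end{equation}

\begin{Prop}
\label{P:true}
For the kernel \eqref{E:EG} and $\cK\ne\emptyset$, the $N$-point marginal
density of $p_L$ is
\[
\prod_{m=1}^M\Biggl[\binom{L}{N}^{-1}\sum_{|\cL|=N}q_{m,\cL}\Biggr].
\]
When $\cK=\{1,\ldots,M\}$, this is the density \eqref{E:pN}, with $P_m$ the
projection onto the span of $\psi_{m1},\ldots,\psi_{mL}$.
\end{Prop}

\begin{proof}
By \eqref{E:mixture}, $p_L=\prod_mq_{m,\{1,\ldots,L\}}$, so each coordinate
may be integrated separately. Apply Laplace's expansion along the first $N$
rows to the $L\times L$ determinant or permanent. The complementary minors
are functions of $x_{N+1,m},\ldots,x_{Lm}$. They are mutually orthogonal,
and each has squared norm $(L-N)!$. This gives the formula. The last claim
is the usual Cauchy--Binet identity.
\end{proof}

\section{Counting the points in a product set}
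\label{S:count}

The factorial moments in \cite[Section 5]{EG} were computed from the
incorrect marginals. The correct ones lead to a simple description of the
number of points in a product set.

Let $\cK=\{1,\ldots,M\}$, and let $(X_1,\ldots,X_L)$ have the density $p_L$
in \eqref{E:pN}, where $L\le\min_md_m$. By Proposition~\ref{P:true}, the
process of \cite{EG} is the case $d_1=\cdots=d_M=L$. For a measurable product
set $C=C_1\times\cdots\times C_M$, put $J_C:=\#\{n:X_n\in C\}$. Let $G_m$ be
the compression to $\ran P_m$ of multiplication by the indicator of $C_m$.
Let $\mathrm{e}_N(G_m)$ be the $N$th elementary symmetric function of its
eigenvalues, and put $a_{mN}:=\mathrm{e}_N(G_m)/\binom{d_m}{N}$.

We use the composition theorem of Szeg\H{o} \cite{Sze}, in the form stated
in \cite[Theorems 1.5 and 1.6]{MSS}. It says that if the monic polynomials
$\sum_N(-1)^N\binom LNa_Ns^{L-N}$ and $\sum_N(-1)^N\binom LNb_Ns^{L-N}$ have
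only non-negative real roots, then so does their finite free multiplicative
convolution $\sum_N(-1)^N\binom LNa_Nb_Ns^{L-N}$.

\begin{Theo}
\label{T:count}
Under these assumptions, the roots $\lambda_1,\ldots,\lambda_L$ of
\[
\chi(s):=\sum_{N=0}^L(-1)^N\binom LN\Bigl(\prod_{m=1}^Ma_{mN}\Bigr)s^{L-N}
\]
lie in $[0,1]$, and $J_C$ has the law of a sum of independent Bernoulli
variables with means $\lambda_1,\ldots,\lambda_L$.
\end{Theo}

\begin{proof}
For each $m$,
\[
\sum_{N=0}^L(-1)^N\binom LNa_{mN}s^{L-N}
=\frac{L!}{d_m!}\Bigl(\frac{d}{ds}\Bigr)^{d_m-L}\det(sI-G_m).
\]
Since $G_m\ge0$, Rolle's theorem shows that this polynomial has only
non-negative real roots. By repeated use of Szeg\H{o}'s theorem, the same is
true of $\chi$.

The integral of $\det(P_m(y_i;y_j))_{i,j=1}^N$ over $C_m^N$ is
$N!\,\mathrm{e}_N(G_m)$. Theorem~\ref{T:main}(b) therefore gives
$\bP\{X_1,\ldots,X_N\in C\}=\prod_ma_{mN}$. By exchangeability,
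\[
\bE\bigl[(1+u)^{J_C}\bigr]
=\sum_{N=0}^L\binom LN\Bigl(\prod_{m=1}^Ma_{mN}\Bigr)u^N
=\prod_{\ell=1}^L(1+\lambda_\ell u).
\]
The left side is positive for $u>-1$, so each $\lambda_\ell$ is at most $1$.
The right side is then the generating function of the stated sum.
\end{proof}

\begin{Rem}
For $M=1$ and $d_1=L$, Theorem~\ref{T:count} is the familiar representation
for determinantal processes; see \cite{HKPV}. When every $d_m=L$ and every
$G_m$ is a projection, $J_C$ is the size of an intersection of independent
uniform subsets of fixed sizes, and the representation is due to Vatutin and
Mikhailov \cite{VM}.

The theorem does not extend to the kernel \eqref{E:EG} with a
non-alternating coordinate $m$. Take $L=2$, give $\Sigma_m=\{1,2\}$ the
counting measure, and put $\psi_{m1}=(1,1)/\sqrt2$ and
$\psi_{m2}=(1,-1)/\sqrt2$. Let $C_m=\{1\}$ and $C_k=\Sigma_k$ for $k\ne m$.
The permanent vanishes when $x_{1m}\ne x_{2m}$, so $J_C$ takes the values
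$0$ and $2$ with probability $1/2$ each. No sum of independent Bernoulli
variables has this law.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{CSS}
S. Caracciolo, A. D. Sokal and A. Sportiello,
\emph{Algebraic/combinatorial proofs of Cayley-type identities for
derivatives of determinants and pfaffians}, Adv. in Appl. Math.
\textbf{50} (2013), 474--594; arXiv:1105.6270.

\bibitem{Cay}
A. Cayley, \emph{On the theory of determinants}, Trans. Cambridge Philos.
Soc. \textbf{8} (1843).

\bibitem{DE}
P. Diaconis and S. N. Evans, \emph{Immanants and finite point processes},
J. Combin. Theory Ser. A \textbf{91} (2000), 305--321.

\bibitem{EG}
S. N. Evans and A. Gottlieb, \emph{Hyperdeterminantal point processes},
arXiv:0804.0450 (2008).

\bibitem{Gei}
H. Geiringer, \emph{On the probability theory of linkage in Mendelian
heredity}, Ann. Math. Statist. \textbf{15} (1944), 25--57.

\bibitem{HKPV}
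J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, \emph{Determinantal
processes and independence}, Probab. Surv. \textbf{3} (2006), 206--229.

\bibitem{Hub}
F. Huber, \emph{Positive maps and trace polynomials from the symmetric
group}, arXiv:2002.12887.

\bibitem{LXR}
G.-L. Lin, D. Xiao and Y. Ran, \emph{Hyperdeterminant wavefunctions},
arXiv:2607.23392.

\bibitem{LT}
J.-G. Luque and J.-Y. Thibon, \emph{Hankel hyperdeterminants and Selberg
integrals}, J. Phys. A \textbf{36} (2003), 5267--5292.

\bibitem{Mac}
O. Macchi, \emph{The coincidence approach to stochastic point processes},
Adv. in Appl. Probab. \textbf{7} (1975), 83--122.

\bibitem{MSS}
A. Marcus, D. A. Spielman and N. Srivastava, \emph{Finite free convolutions
of polynomials}, arXiv:1504.00350, version of April 2015.

\bibitem{Per}
A. Peres, \emph{Separability criterion for density matrices}, Phys. Rev.
Lett. \textbf{77} (1996), 1413--1415.

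\bibitem{ST}
T. Shirai and Y. Takahashi, \emph{Random point fields associated with
certain Fredholm determinants I: fermion, Poisson and boson point
processes}, J. Funct. Anal. \textbf{205} (2003), 414--463.

\bibitem{SW}
C. D. Sinclair and J. M. Wells, \emph{Hyperpfaffian correlations for
beta-ensembles: beta an even square integer}, arXiv:2509.05487.

\bibitem{Sos}
A. Soshnikov, \emph{Determinantal random point fields}, Russian Math.
Surveys \textbf{55} (2000), 923--975.

\bibitem{Sze}
G. Szeg\H{o}, \emph{Bemerkungen zu einem Satz von J. H. Grace \"uber die
Wurzeln algebraischer Gleichungen}, Math. Z. \textbf{13} (1922), 28--55.

\bibitem{VM}
V. A. Vatutin and V. G. Mikhailov, \emph{Limit theorems for the number of
empty cells in an equiprobable scheme for group allocation of particles},
Theory Probab. Appl. \textbf{27} (1982), 734--743.

\end{thebibliography}

\end{document}
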